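\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\Ot}{\tilde O}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}

\begin{document}

\title{Tight Bounds for Finding Individually Fair Centers in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We determine how many distances are needed to find individually fair centers. Given $n$ points in a metric space, the task is to choose $k$ of them so that every point has a center within $\alpha$ times the distance to its $\lceil n/k\rceil$-th nearest neighbor. For every constant $\alpha>5$ we show that the randomized time and query complexity of this task is
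\[
\tilde\Theta\bigl(\min\{k^3,\ k^{3/2}n^{1/2}\}\bigr).
\]
This improves on the known $\Ot(nk)$ bound by a factor of at least $\sqrt{n/k}$, up to logarithms. The algorithm is fair to every point, although it looks at only $\Ot(k^3)$ of them. The lower bound holds for every finite $\alpha$. We obtain tight bounds also when the quota $n/k$ is relaxed by a factor $1+\varepsilon$, and for proportionally fair clustering. Finally, we show that time $\operatorname{poly}(k,\log n)$ is possible exactly for $\alpha\ge3$, as every smaller factor requires $\Omega(nk)$ queries.

\section{INTRODUCTION}

When $k$ centers serve $n$ people, each center serves $n/k$ people on average. Jung, Kannan and Lutz \cite{jung} therefore proposed that everyone should find a center within the smallest ball around them that contains $n/k$ people. The radius of this ball is called the fair radius. They showed that the requirement can always be met up to a factor of $2$. Their algorithm uses all fair radii, and computing these takes quadratic time.

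Ebbens, Funk, H\"ockendorff, Sohler and Weil \cite{ebbens} showed that the fair radii can be approximated within a constant factor in $\Ot(nk)$ time. In the same time they compute centers that are approximately fair and have approximately optimal $k$-center cost. The running time cannot be improved, because approximating the $k$-center objective alone requires $\Omega(nk)$ distance queries \cite{dynamic}. This lower bound is caused by the objective, however, and says nothing about fairness. A single hidden point can determine the cost, whereas a violation of fairness involves a ball with $n/k$ points. It is thus natural to ask how much of the input one has to read in order to be fair to everyone.

The difficulty is that a small sample does not determine the fair radii, even approximately. An isolated cluster with $\lceil n/k\rceil$ points is entitled to a center, and a cluster with one point fewer is not. Deciding every doubtful case in favor of the cluster is fair, but may open more than $k$ centers. Enlarging the sample until this cannot happen leads to running time $\Ot(\min\{k^4,nk\})$.

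In this paper we show that it is faster to open too many centers and then remove the excess. Only a small random subset of the clusters has to be measured accurately, and the number of these clusters decreases as the required accuracy increases. We also prove that the resulting running time is optimal up to logarithmic factors.

\section{OUR CONTRIBUTIONS}

We allow the fair radius to be defined by $(1+\varepsilon)n/k$ points, where $\varepsilon\in[0,1]$. The original notion is the case $\varepsilon=0$. All bounds are expressed in terms of
\[
h:=\min\bigl\{k,\ 1/\varepsilon,\ \sqrt{n/k}\bigr\},
\]
with $1/0=\infty$. For $\varepsilon=0$ we have $k^2h=\min\{k^3,k^{3/2}n^{1/2}\}$. The lower bounds assume that $h$ exceeds an absolute constant.

\begin{result}[Simplified restatement of Theorem \ref{thm:fast}]
For every constant $\xi>0$, Algorithm FastFair computes with high probability a $(5+\xi)$-fair set of at most $k$ centers in time $\Ot(k^2h)$.
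\end{result}

No algorithm is substantially faster, however weak its fairness guarantee.

\begin{result}[Simplified restatement of Theorem \ref{thm:lower}]
For every finite $\alpha$, a randomized algorithm that finds an $\alpha$-fair set of at most $k$ centers needs $\Omega(k^2h/\sqrt{\log n})$ distance queries.
\end{result}

The two results also determine the complexity of proportionally fair clustering for every constant factor above $6$ (Corollary \ref{cor:prop}). Our last result identifies the smallest fairness factor for which the dependence on $n$ can be polylogarithmic.

\begin{result}[Simplified restatement of Theorems \ref{thm:three} and \ref{thm:below}]
A $3$-fair set of at most $k$ centers can be found in time $\Ot(k^2h^2)$, which is at most $\Ot(k^4)$. Every factor $\alpha<3$ requires $\Omega(nk)$ queries.
\end{result}

Our algorithms give no guarantee on the $k$-center cost, which is unavoidable below $nk$ queries. For $3\le\alpha\le5$ we leave a gap between $k^2h$ and $k^2h^2$. We have not tried to optimize the logarithmic factors, and they are large.

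\section{RELATED WORK}

Sets of $2$-fair centers \cite{jung} coincide with the density nets of Chan, Dinitz and Gupta \cite{chan}. Most later work combines fairness with a cost function, such as an $\ell_p$ objective \cite{mahabadi,negahbani,vakilian} or facility location \cite{dabas}. Bateni et al.\ \cite{scalable} obtain fairness factor $6$ for $k$-means in $\Ot(nk^2)$ time. Ebbens et al.\ \cite{ebbens} obtain factor $2$ for $k$-center in $\Ot(n^2)$ time and factor $10$ in $\Ot(nk)$ time. Like $k$-center, the $k$-median objective requires $\Omega(nk)$ time \cite{mettu}. Faster sampling algorithms for it allow an additive error \cite{czumaj}.

The closest work on sampling is by Chen, Fain, Lyu and Munagala \cite{chen}, who introduced proportional fairness and the Greedy Capture algorithm. They run it on $\Ot(k^3/\varepsilon^2)$ sampled points and protect coalitions of size $(1+\varepsilon)n/k$, in time $\Ot(k^3/\varepsilon^2)$ per candidate center. Kellerhals and Peters \cite{kellerhals} showed that individual and proportional fairness imply each other up to constant factors. Halpern et al.\ \cite{halpern} study representation with few queries in approval elections. We know of no earlier tight bound on the number of distance queries for either fairness notion.

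Section \ref{sec:capture} is a variant of Greedy Capture on a sample. It uses the standard observation, underlying the Droop quota, that there are at most $k$ disjoint groups of more than $n/(k+1)$ points. The new parts of this paper are the removal of centers in Section \ref{sec:fast} and the lower bounds in Section \ref{sec:lower}. Removing centers that few points rank first is reminiscent of the single transferable vote. The proof of Lemma \ref{lem:cores} uses the idea behind stable sample compression \cite{bousquet}, and Theorem \ref{thm:lower} uses slightly biased coins in the manner of bandit lower bounds \cite{mannor}.

\section{PRELIMINARIES}

Let $(P,d)$ be a metric space with $n$ points, and let $1\le k\le n$. Querying a distance and drawing a uniformly random point take constant time. Samples are drawn with replacement and counted with multiplicity. We write $B(p,\rho)=\{x\in P: d(p,x)\le\rho\}$ and $d(p,C)=\min_{c\in C}d(p,c)$, where $d(p,\emptyset)=\infty$. The notations $\Ot$ and $\tilde\Theta$ hide powers of $\log n$. We assume that $n$ exceeds a suitable constant and put
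\[
m:=\lceil(1+\varepsilon)n/k\rceil,\qquad H:=\min\{k,1/\varepsilon\},\qquad L:=\lceil20\ln n\rceil .
\]
We assume $m\le n$. Note that $1/k\le m/n\le3/k$.

\begin{definition}[fair radius]
For $p\in P$, let $r(p)$ be the smallest $\rho$ with $|B(p,\rho)|\ge m$. Let $N(p)$ be a fixed set of exactly $m$ points of $B(p,r(p))$.
\end{definition}

The set $N(p)$ has diameter at most $2r(p)$. It is used only in the analysis.

\begin{definition}[$\alpha$-fair solution]
A set $C\subseteq P$ is an \emph{$\alpha$-fair solution} if $|C|\le k$ and $d(p,C)\le\alpha\, r(p)$ for all $p\in P$.
\end{definition}

\begin{definition}[$\beta$-proportional solution \cite{chen}]
A set $C\subseteq P$ is a \emph{$\beta$-proportional solution} if $|C|\le k$ and, for every $y\in P$, every set of at least $m$ points contains a point $x$ with $d(x,C)\le\beta\, d(x,y)$.
\end{definition}

\section{$3$-FAIR ALGORITHM}\label{sec:capture}

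Algorithm \ref{alg:capture} receives a set $F$ of candidate centers, a sequence $W$ of points and a threshold $\tau$. It grows balls around all candidates at the same rate. A candidate is opened when its ball contains $\tau$ entries of $W$ outside the balls of the open centers.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Capture\label{alg:capture}}
\KwIn{Ordered set $F\subseteq P$, sequence $W$ of points, threshold $\tau>0$}
\KwOut{Centers $c_1,\dots,c_\ell$ with radii $\rho_1,\dots,\rho_\ell$}
\For{$j:=1,2,\dots$}{
Let $R_j(q,\rho):=\{x\in P: d(x,q)\le\rho<d(x,\{c_1,\dots,c_{j-1}\})\}$ for $q\in F$, $\rho\ge0$\;
Call $(\rho,q)$ \emph{eligible} if $R_j(q,\rho)$ contains at least $\tau$ entries of $W$\;
\lIf{no pair is eligible}{\Return the centers and radii chosen so far}
Let $(\rho_j,c_j)$ be the lexicographically smallest eligible pair\;
}
\end{algorithm}

An eligible pair stays eligible if $\rho$ is lowered to the largest distance from $q$ to an entry in $R_j(q,\rho)$. Hence the smallest pair exists, and $\rho_j$ is the distance from $c_j$ to a point of $P$.

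We call $A_j:=R_j(c_j,\rho_j)$ the \emph{core} of $j$. Define
\[
e_j(x):=\max\{\rho_j,\ d(x,c_j)\}.
\]
Note that $e_j(x)\le e_j(y)+d(x,y)$. Every point $x$ \emph{ranks} the indices $1,\dots,\ell$ by increasing $e_j(x)$, breaking ties in favor of the smaller index. The \emph{cell} $T_j$ consists of the points that rank $j$ first. The cells partition $P$. Algorithm \ref{alg:capture} does not list the cores or the cells.

\begin{lemma}\label{lem:capture}
We have $A_j=T_j\cap B(c_j,\rho_j)$ for all $j$, and $\ell\le|W|/\tau$. Algorithm \ref{alg:capture} can be implemented in $O(|F||W|\log(|F||W|))$ time.
\end{lemma}

\begin{proof}
Since $R_{j+1}(q,\rho)\subseteq R_j(q,\rho)$, the radii are non-decreasing. Let $x\in B(c_j,\rho_j)$, so that $e_j(x)=\rho_j$. Then $x$ ranks $j$ before all larger indices. It ranks $j$ before an index $i<j$ if and only if $d(x,c_i)>\rho_j$. This proves the first claim. In particular, the cores are disjoint. Each contains at least $\tau$ entries, so $\ell\le|W|/\tau$.

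For the implementation, sort the pairs in $F\times W$ by distance and let $\rho$ run through these distances. For every $q\in F$ maintain the number of entries in $R_j(q,\rho)$, and keep the candidates whose count is at least $\tau$ in a search tree. At each value of $\rho$, first update the counts and then open centers as long as possible. An entry that is within distance $\rho$ of an open center is removed from all counts and never returns. Thus each pair in $F\times W$ causes at most two updates.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that $N(p)$ contains at least $\tau$ entries of $W$ and that $N(p)\subseteq B(q,D)$ for some $q\in F$. Then $e_i(y)\le D$ for some index $i$ and some $y\in N(p)$.
\end{lemma}

\begin{proof}
Let $j$ be the first index with $\rho_j>D$, or $j=\ell+1$ if there is none. The pair $(D,q)$ is not eligible in round $j$, so some $y\in N(p)$ lies outside $R_j(q,D)$. Hence $d(y,c_i)\le D$ for some $i<j$, and $\rho_i\le D$ by the choice of $j$.
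\end{proof}

For $\eta\in(0,1/4]$, let SampledCapture$(\eta)$ be the following call of Algorithm \ref{alg:capture}. The set $F$ consists of $kL$ random points, $W$ consists of $s:=\lceil kL/\eta^2\rceil$ further random points, and
\[
\tau:=(1-\eta)b,\qquad\text{where } b:=sm/n\ge L/\eta^2 .
\]
By Lemma \ref{lem:capture}, it always holds that
\begin{equation}\label{eq:count}
\ell\le\frac{n}{(1-\eta)m}\le\frac{k}{(1-\eta)(1+\varepsilon)}\le 2k .
\end{equation}
The set $F$ misses $N(p)$ with probability at most $e^{-L}$. By a Chernoff bound, $N(p)$ contains fewer than $\tau$ entries of $W$ with probability at most $e^{-L/2}$. By Lemma \ref{lem:cover}, the following therefore holds with probability at least $1-2n^{-9}$.
\begin{itemize}
\item[(E1)] For every $p\in P$ there are an index $i(p)$ and a point $y\in N(p)$ with $e_{i(p)}(y)\le2r(p)$.
\end{itemize}

\begin{theorem}\label{thm:three}
A $3$-fair solution can be computed with probability at least $1-1/n$ in time $\Ot(k^2h^2)$.
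\end{theorem}

\begin{proof}
Property (E1) implies $d(p,c_{i(p)})\le3r(p)$. If $h=H$, run SampledCapture$(1/(4H))$. Then $\eta=1/(4k)$ or $\eta=\varepsilon/4$, and in both cases \eqref{eq:count} gives $\ell<k+1$. The running time is $\Ot(k^2H^2)$. Otherwise $h=\sqrt{n/k}$, and we use the same $F$ with $W=P$ and $\tau=m$. Property (E1) follows as before, $\ell\le n/m\le k$, and the running time is $\Ot(nk)=\Ot(k^2h^2)$.
\end{proof}

\section{FAST $(5+\xi)$-FAIR ALGORITHM}\label{sec:fast}

We now run SampledCapture with only inverse polylogarithmic $\eta$. This takes $\Ot(k^2)$ time, but may open $k+t$ centers with $t\ge1$. The cells then fall short of the quota by at least $tm$ points in total. In Section \ref{sec:cores} we show that no cell falls short by more than $3\eta m$ points, so that far more than $t$ cells are below the quota. Section \ref{sec:delete} gives conditions under which $t$ of their centers can be deleted together, and Section \ref{sec:find} finds such centers.

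Fix a constant $\xi\in(0,1]$. We use the parameters
\[
\zeta:=\xi/4,\qquad J:=1+\lceil\log_{1+\zeta}(1/\zeta)\rceil,\qquad \Lambda:=208JL^2,\qquad \eta:=\frac1{1536\Lambda JL}.
\]

\subsection{SIZES OF THE CORES}\label{sec:cores}

Every core contains many sample points, and we want to conclude that it contains many points of $P$. A union bound over all possible cores is too weak, since a core depends on up to $2k$ earlier choices. We use instead that the sample points in a core have no influence on those choices.

\begin{lemma}\label{lem:cores}
With probability at least $1-2n^3e^{-L}$, the output of SampledCapture$(\eta)$ has the following property.
\begin{itemize}
\item[\textup{(E2)}] Every core has at least $(1-3\eta)m$ points.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $F$, put $u:=\lceil\eta b\rceil$, and call a subset of $P$ \emph{small} if it has fewer than $(1-3\eta)m$ points. For a set $Z$ of $u$ positions in $W$, consider the run of Algorithm \ref{alg:capture} with the same $F$ and $\tau$, but without the entries at these positions. Let $\mathcal R_Z$ be the family of all sets $R_j(q,d(q,x))$ of this run, over all rounds $j$, all $q\in F$ and all $x\in P$. It has at most $2n^3$ members and is independent of the removed entries. Let $\mathcal E_Z$ be the event that some small member of $\mathcal R_Z$ contains all removed entries. Then
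\[
\Pr[\mathcal E_Z]\le2n^3\bigl((1-3\eta)m/n\bigr)^u .
\]

Suppose that the full run has a small core $A_j$, and let $Z$ be any $u$ positions whose entries lie in $A_j$. Removing these entries leaves the first $j-1$ rounds unchanged. Indeed, by induction on $i<j$, the pair $(\rho_i,c_i)$ stays eligible because $A_i\cap A_j=\emptyset$, and removing entries makes no new pair eligible. Hence $A_j\in\mathcal R_Z$, and $\mathcal E_Z$ occurs.

There are at least $(\tau-u+1)^u/u!\ge((1-2\eta)b)^u/u!$ such sets $Z$, and at most $s^u/u!$ sets $Z$ in total. Apply Markov's inequality to the number of events $\mathcal E_Z$ that occur. A small core exists with probability at most
\[
2n^3\left(\frac{1-3\eta}{1-2\eta}\right)^u\le2n^3e^{-\eta u}\le2n^3e^{-L}.\qedhere
\]
\end{proof}

\subsection{DELETING CENTERS}\label{sec:delete}

If $|T_i|<m$, then every set $N(p)$ contains a point that prefers another center to $c_i$. This makes it safe to delete $c_i$ alone. When many centers are deleted, however, the other center may be gone as well. We need three definitions to deal with this.

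First, we draw $kL$ fresh random points, called \emph{guards}. The \emph{guard graph} has vertex set $\{1,\dots,\ell\}$, and each guard contributes an edge between the two indices it ranks first and second. The guards are independent of the cells. By Chernoff and union bounds, given (E1), the following holds with probability at least $1-4n^{-9}$.
\begin{itemize}
\item[(E3)] Every set $N(p)$ contains a guard. Every set $N(p)\setminus T_{i(p)}$ with at least $m/2$ points contains a guard. Every cell with fewer than $m$ points contains at most $6L$ guards.
\end{itemize}

Second, the \emph{color} of an index $i$ is $\lfloor\log_{1+\zeta}\rho_i\rfloor\bmod J$, or $0$ if $\rho_i=0$. By the choice of $J$, any two indices $i,j$ of the same color satisfy
\begin{equation}\label{eq:color}
\rho_j\le(1+\zeta)\rho_i\qquad\text{or}\qquad\rho_i\le\zeta\rho_j .
\end{equation}

Third, for a set $U$ of indices and $i\in U$, the \emph{extended cell} of $i$ is
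\[
T_i^U:=T_i\cup\{x\in P: x\text{ lies in no core, and all indices that $x$ ranks before $i$ belong to }U\}.
\]
Excluding the other cores is essential for the running time. They contain almost all points, and counting them could use up the entire amount by which $T_i$ falls short of the quota. The guards and colors allow us to ignore them.

\begin{lemma}\label{lem:delete}
Assume \textup{(E1)--(E3)}. Let $U$ be a set of indices of one color. Let $I\subseteq U$ be independent in the guard graph, with $|T_i^U|<m$ for all $i\in I$. Then $C:=\{c_j:j\notin I\}$ satisfies $d(p,C)\le(5+\xi)r(p)$ for all $p\in P$.
\end{lemma}

\begin{proof}
Fix $p$, and put $D:=2r(p)$ and $i:=i(p)$. It suffices to find a point of $N(p)$ within distance $(2+2\zeta)D$ of $C$. By (E1), we have $\rho_i\le D$ and $e_i(x)\le2D$ for all $x\in N(p)$. We may therefore assume $i\in I$.

Since $I$ is independent, one of the first two choices of every guard survives. So we are done if
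\begin{equation}\label{eq:guard}
e_j(q)\le(2+2\zeta)D\quad\text{for some guard $q\in N(p)$ and some index }j\ne i.
\end{equation}
If $|N(p)\setminus T_i|\ge m/2$, then this set contains a guard, and its first choice satisfies \eqref{eq:guard}.

Otherwise $|N(p)\cap T_i|>m/2$. From $|T_i|<m$ and (E2) we get $|T_i\setminus A_i|<3\eta m<m/2$, so $N(p)$ meets $A_i$. Consequently
\[
e_i(x)\le D+\rho_i\qquad\text{for all }x\in N(p).
\]
As $|T_i^U|<m$, there is a point $x\in N(p)\setminus T_i^U$. If $x$ ranks some index outside $U$ before $i$, then $d(x,C)\le e_i(x)\le2D$, and we are done.

In the remaining case, $x$ lies in a core $A_j$. Here $j$ is the first choice of $x$, so $j\neq i$, $j\in U$ and
\[
\rho_j=e_j(x)\le e_i(x)\le D+\rho_i .
\]
By \eqref{eq:color}, either $\rho_j\le(1+\zeta)D$ or $\rho_j\le D+\zeta\rho_j$. Both imply $\rho_j\le(1+2\zeta)D$. Any guard $q\in N(p)$ now satisfies $e_j(q)\le D+\rho_j\le(2+2\zeta)D$, which is \eqref{eq:guard}.
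\end{proof}

\subsection{FINDING CENTERS TO DELETE}\label{sec:find}

In this subsection we fix the centers and the guards, and assume (E1)--(E3) and $t:=\ell-k\ge1$.

A \emph{$\delta$-test} of a set $X\subseteq P$ estimates $|X|$ from $\lceil48kL/\delta^2\rceil$ fresh random points. If this number exceeds $n$, it counts $|X|$ exactly instead. It accepts if the result is at most $(1-3\delta/4)m$. By Chernoff bounds, with probability at least $1-e^{-L}$ the test is \emph{correct}, meaning that
\[
\text{it accepts if }|X|\le(1-\delta)m\qquad\text{and rejects if }|X|>(1-\delta/2)m .
\]

We do not know by how much the cells fall short, so we try all \emph{levels} $\delta$. These are the powers of two in $[1/(16H),3\eta]$, and there are at most $L$ of them. At level $\delta$, Algorithm \ref{alg:trial} tests only a fraction $\theta=\Lambda\delta\le1/2$ of the cells.

\begin{algorithm}[ht]
\DontPrintSemicolon
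\caption{Trial\label{alg:trial}}
\KwIn{Color $\chi$, level $\delta$}
\KwOut{Set $I$ of indices}
Form $S$ by selecting each index of color $\chi$ independently with probability $\theta:=\Lambda\delta$\;
$U:=\{i\in S: \text{a $\delta$-test accepts }T_i\}$, using one sample for all $i$\;
$V:=\{i\in U: \text{a $(\delta/2)$-test accepts }T_i^U\}$, using one new sample for all $i$\;
In the guard graph restricted to $V$, repeatedly choose a vertex of minimum degree and remove it with its neighbors\;
\Return the set $I$ of chosen vertices\;
\end{algorithm}

\begin{lemma}\label{lem:time}
For every color and level, Algorithm \ref{alg:trial} has expected running time $\Ot(k^2h)$.
\end{lemma}

\begin{proof}
The tests examine $O(\min\{n,kL/\delta^2\})$ points, which are chosen independently of $S$. A point can belong to one of the tested sets only if its first choice is in $S$. We exploit this to avoid comparing most points with all centers.

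Draw a random permutation of all $\ell$ indices at the start of the trial. To examine $x$, find the index $i\in S$ that $x$ ranks best. Then scan the permutation until an index appears that $x$ ranks before $i$, and discard $x$ if one does. If none appears, compute the full ranking of $x$. By Lemma \ref{lem:capture}, this also tells us whether $x$ lies in a core, so we can update the counts of all tested sets.

Finding $i$ takes $O(1+\theta\ell)$ expected time. For each $a$, the probability that $i$ has position $a$ in the ranking of $x$ is at most $\theta$, and the scan then has expected length at most $(\ell+1)/a$. The full ranking is needed with probability at most $\theta$. Since $\theta\ell\ge1$, the expected time per point is $O(\theta\ell\log\ell)=\Ot(\delta k)$. Up to logarithmic factors, the tests therefore take expected time
\[
\min\{\delta kn,\ k^2/\delta\}.
\]
This is at most $16k^2H$, and it is also at most the geometric mean $k^{3/2}n^{1/2}$ of the two terms. The other steps take $\Ot(k)$ time.
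\end{proof}

\begin{lemma}\label{lem:success}
There are a color and a level for which Algorithm \ref{alg:trial} returns at least $t$ indices with probability at least $2/3$.
\end{lemma}

\begin{proof}
Define the \emph{deficit} of $i$ as $\Delta_i:=\max\{0,1-|T_i|/m\}$, and let $\Phi:=\sum_i\Delta_i$. By (E2), every deficit is at most $3\eta$. Since the cells partition $P$,
\[
\Phi\ge\ell-n/m\ge t+\varepsilon k/2\ge\max\{t,\ k/(2H)\}.
\]
As $\ell\le2k$, the deficits below $1/(8H)$ sum to at most $\Phi/2$. Every other deficit lies in $[\delta,2\delta)$ for some level $\delta$. Hence there are a color $\chi$ and a level $\delta$ such that the set $G$ of indices with color $\chi$ and deficit in $[\delta,2\delta)$ satisfies $|G|\ge\Phi/(4\delta JL)$. Fix this color and level, and let $G':=\{j:\Delta_j\ge\delta/2\}$. Then
\begin{equation}\label{eq:G}
\theta|G|\ge52Lt\qquad\text{and}\qquad|G'|\le2\Phi/\delta\le8JL|G| .
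\end{equation}
By a Chernoff bound, $|G\cap S|\ge\theta|G|/2$ with probability at least $1-e^{-L}$. With probability at least $1-2\ell e^{-L}$ all tests are correct, in which case $G\cap S\subseteq U\subseteq G'\cap S$.

Next we bound how much the cells grow when they are extended. Let $X$ be the set of points that lie in no core and whose first choice is in $G'$. By (E2), $|X|\le3\eta m|G'|$. Let $M$ be the number of pairs $(x,a)$ with $x\in X$ and $2\le a\le\ell$ such that the first $a$ choices of $x$ all belong to $S$. If $U\subseteq G'\cap S$, then
\[
\sum_{i\in U}|T_i^U\setminus T_i|\le M .
\]
The set $X$ and the rankings do not depend on $S$. By \eqref{eq:G} and the choice of $\eta$,
\[
\E[M]\le|X|\sum_{a\ge2}\theta^a\le6\eta\theta^2m|G'|\le48\eta\Lambda JL\cdot\delta m\,\theta|G|=\frac{\delta m\,\theta|G|}{32}.
\]
By Markov's inequality, $M\le\delta m\,\theta|G|/8$ with probability at least $3/4$.

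All these events hold together with probability at least $2/3$. In that case, at most $\theta|G|/4$ indices $i\in U$ have $|T_i^U\setminus T_i|>\delta m/2$. Every other $i\in G\cap S$ has $|T_i^U|\le(1-\delta/2)m$ and belongs to $V$. Thus $|V|\ge\theta|G|/4\ge13Lt$.

Finally, the cell of each index in $V$ has fewer than $m$ points, so it contains at most $6L$ guards by (E3). Every edge of the guard graph comes from a guard in the cell of one of its endpoints. Hence every nonempty $V'\subseteq V$ spans at most $6L|V'|$ edges and has a vertex of degree at most $12L$ within $V'$. It follows that $|I|\ge|V|/(12L+1)\ge t$.
\end{proof}

\subsection{SUBLINEAR TIME ALGORITHM}

Algorithm \ref{alg:fast} combines these steps.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{FastFair\label{alg:fast}}
\KwIn{Number of centers $k$, parameters $\varepsilon\in[0,1]$ and $\xi\in(0,1]$}
\KwOut{At most $k$ centers, or \emph{Fail}}
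Let $c_1,\dots,c_\ell$ be the centers of SampledCapture$(\eta)$, and put $t:=\ell-k$\;
\lIf{$t\le0$}{\Return $\{c_1,\dots,c_\ell\}$}
Draw the guards and build the guard graph\;
\For{every color $\chi$ and level $\delta$, $L$ times each}{
Run Trial$(\chi,\delta)$, aborting after six times the bound of Lemma \ref{lem:time}\;
\If{it returns at least $t$ indices}{
Let $I$ consist of $t$ of them and \Return $\{c_j:j\notin I\}$\;
}
}
\Return \emph{Fail}\;
\end{algorithm}

\begin{theorem}\label{thm:fast}
For every constant $\xi\in(0,1]$, Algorithm \ref{alg:fast} runs in time $\Ot(k^2h)$ and returns a $(5+\xi)$-fair solution with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
SampledCapture and the construction of the guard graph take $\Ot(k^2)$ time. There are at most $JL^2$ trials, and each is limited to $\Ot(k^2h)$ time.

With probability $1-O(n^{-9})$, properties (E1)--(E3) hold and all tests are correct. Every $i\in V$ then has $|T_i^U|<m$ in every trial. So any set that is returned is a $(5+\xi)$-fair solution, by (E1) if $t\le0$ and by Lemma \ref{lem:delete} otherwise.

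For the color and level of Lemma \ref{lem:success}, each trial finishes in time and returns at least $t$ indices with probability at least $2/3-1/6=1/2$. Given the centers and guards, the trials are independent. Hence, under (E1)--(E3), the algorithm returns \emph{Fail} with probability at most $2^{-L}$.
\end{proof}

\section{LOWER BOUNDS}\label{sec:lower}

We consider randomized algorithms that make at most $Q$ adaptive distance queries and succeed with probability at least $2/3$ on every input. By Yao's principle, it suffices to give an input distribution on which every deterministic algorithm with $Q$ queries fails with probability greater than $1/3$. Throughout this section we write $\mu:=n/k$ and assume that $h$ exceeds a sufficiently large absolute constant. Thus $k$, $\mu$ and $1/\varepsilon$ are all large.

\subsection{ARBITRARY FAIRNESS FACTORS}

The hard instance has about $(1+\delta/8)k$ isolated classes, whose sizes are biased up or down by a factor $1\pm\delta$. An algorithm must leave $\Omega(\delta k)$ classes without a center, and it has to locate $\Omega(1/\delta^2)$ points to decide that a class can be left out. Locating a point costs $\Omega(k)$ queries, so we expect a total of $\Omega(k^2/\delta)$.

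\begin{theorem}\label{thm:lower}
Let $h_*:=\min\{k,\ 1/\varepsilon,\ \sqrt{\mu/\ln(e\mu)}\}$. For every $\alpha\ge1$, finding an $\alpha$-fair or an $\alpha$-proportional solution requires $\Omega(k^2h_*)$ queries. The implied constant does not depend on $\alpha$.
\end{theorem}

\begin{proof}
Put $\delta:=10^4/h_*$. We may assume $\delta\le10^{-4}$. Let $g:=\lceil(1+\delta/8)k/2\rceil$ and $t:=2g-k$. Since $\delta k\ge10^4$, we have
\[
1250\le\delta k/8\le t\le\delta k/4 .
\]
Suppose that $Q\le10^{-5}k^2/\delta$.

\emph{The distribution.} Draw independent uniform signs $\sigma_1,\dots,\sigma_g\in\{\pm1\}$. Independently for each point $x$, draw a uniform label $a(x)\in\{1,\dots,g\}$ and an independent sign $\varphi(x)$ with mean $\delta$. Put $s(x):=\sigma_{a(x)}\varphi(x)$, and let the \emph{class} of $x$ be $(a(x),s(x))$. Distinct points have distance $1$ if they are in the same class, and distance $\alpha+1$ otherwise. An $\alpha$-fair or $\alpha$-proportional solution must contain a point of every class with at least $m$ points.

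Call the classes $(j,\sigma_j)$ \emph{favored}, and call a favored class \emph{short} if it has fewer than $m$ points. The size of a favored class is binomial with mean $(1+\delta)n/(2g)\ge(1+\delta/2)\mu$. Moreover, $1+\varepsilon\le(1-\delta/4)(1+\delta/2)$. By a Chernoff bound, a favored class is short with probability at most $e^{-\delta^2\mu/32}\le1/\mu\le\delta^2$. The expected number of short classes is thus at most $k\delta^2\le8\delta t$, and
\begin{equation}\label{eq:short}
\Pr[\text{at least $t/32$ classes are short}]\le256\delta\le1/10 .
\end{equation}

\emph{A stronger oracle.} To \emph{reveal} a point means to tell the algorithm its class. On a query of two distinct points $x,y$, we report whether $a(x)=a(y)$, and if so we reveal both points. This determines $d(x,y)$. We also reveal a point once it has taken part in at least $g/2$ queries, and at the end we reveal the output points. The \emph{history} consists of everything that has been reported. Let $\nu$ be the total number of revealed points.

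Consider a query $(x,y)$ in which $x$ is not yet revealed. Condition on the history so far, on $\sigma$, and on the classes of all other points. The only information on $a(x)$ comes from fewer than $g/2$ negative answers, so $a(x)$ is uniform on at least $g/2$ values. The answer is therefore positive with probability at most $2/g$. Adding up the three reasons for revealing a point gives
\[
\E[\nu]\le2Q\cdot\frac2g+\frac{2Q}{g/2}+k\le\frac{16Q}{k}+k .
\]

\emph{What the algorithm learns.} Let $S_j$ be the sum of $s(x)$ over the revealed points with $a(x)=j$. The probability of a complete history, given $\sigma$, is a factor independent of $\sigma$ times $\prod_x(1+\delta\sigma_{a(x)}s(x))$, where the product is over the revealed points. Hence, given the history, the signs $\sigma_j$ are independent with means $\tanh(\lambda S_j)$, where $\lambda:=\frac12\ln\frac{1+\delta}{1-\delta}\le2\delta$.

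The history does not depend on $\varphi(x)$ before $x$ is revealed, so the event that $x$ is revealed is independent of $\varphi(x)$. Therefore
\[
\E\Bigl[\sum_jS_j\tanh(\lambda S_j)\Bigr]=\E\Bigl[\sum_j\sigma_jS_j\Bigr]=\E\Bigl[\sum_{x\text{ revealed}}\varphi(x)\Bigr]=\delta\,\E[\nu].
\]
Call a label $j$ \emph{resolved} if $\lambda|S_j|\ge1/2$. All terms on the left are non-negative, and a resolved label contributes at least $\tanh(1/2)/(2\lambda)\ge1/(9\delta)$. The expected number of resolved labels is thus at most
\[
9\delta^2\,\E[\nu]\le9(16\cdot10^{-5}+\delta)\,\delta k\le t/40 .
\]
With probability at least $9/10$, fewer than $t/4$ labels are resolved.

\emph{Failure of the algorithm.} Fix a history with fewer than $t/4$ resolved labels. The output misses at least $t$ of the $2g$ classes, and the history determines which. The missed classes have at least $t/2$ distinct labels, so we can choose at least $t/4$ of them with distinct unresolved labels. Given the history, these classes are favored independently, each with probability at least $(1-\tanh(1/2))/2>1/4$. By a Chernoff bound, at least $t/32$ of them are favored, except with probability $e^{-t/128}\le1/10$.

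Together with \eqref{eq:short}, this shows that with probability at least $7/10$ the output misses a favored class that is not short.
\end{proof}

\begin{corollary}\label{cor:prop}
For all constants $\alpha>5$ and $\beta>6$, the randomized time and query complexities of finding an $\alpha$-fair solution and of finding a $\beta$-proportional solution are $\tilde\Theta(k^2h)$.
\end{corollary}

\begin{proof}
By Theorems \ref{thm:fast} and \ref{thm:lower}, we only need that an $\alpha$-fair solution $C$ is $(\alpha+1)$-proportional, as observed in \cite{kellerhals}. Given $y\in P$ and a set of at least $m$ points, let $x$ be a member farthest from $y$. Then $r(y)\le d(x,y)$, so $d(x,C)\le d(x,y)+\alpha\, r(y)\le(\alpha+1)d(x,y)$.
\end{proof}

\subsection{FAIRNESS FACTORS BELOW $3$}

Finally, we show that the factor $3$ in Theorem \ref{thm:three} cannot be improved with $o(nk)$ queries.

\begin{theorem}\label{thm:below}
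For every $\alpha<3$, an algorithm that finds an $\alpha$-fair solution whenever one exists requires $\Omega(nk)$ queries.
\end{theorem}

\begin{proof}
We first treat $2\le\alpha<3$, where a solution always exists \cite{jung}. Split $P$ into a set $Y$ of $\lceil n/100\rceil$ points and its complement $X$. Let $d_0$ be the metric in which distinct points of $X$ have distance $2$ and all other distinct points have distance $3$. Choose $y\in Y$ uniformly at random, and form $Z\subseteq X$ by including each point independently with probability $1.02/k$. The input $d$ is obtained from $d_0$ by lowering the distances between $y$ and $Z$ to $1$. It is a metric, because any two points of $Z$ have distance $2$.

Suppose that $Q\le10^{-5}nk$, and let $C_0$ be the output of the algorithm on $d_0$. Since $k$, $\mu$ and $1/\varepsilon$ are large, we have the following estimates.
\begin{itemize}
\item The set $Z$ is disjoint from $C_0$ with probability at least $(1-1.02/k)^k\ge0.355$.
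\item The run on $d_0$ queries a lowered distance with probability at most $1.02\,Q/(k|Y|)\le0.002$.
\item The point $y$ lies in $C_0$ with probability at most $100/\mu\le0.002$.
\item We have $\E|Z|\ge1.009\mu$ and $m\le1.005\mu$, so $|Z|<m$ with probability at most $0.002$.
\end{itemize}
Thus, with probability greater than $1/3$, the algorithm also outputs $C_0$ on $d$, while $r(y)=1$ and $d(y,C_0)=3$.

For $\alpha<2$ we also need a solution to exist on these inputs. When $|Z|\ge m$, the set consisting of $y$ and one point of $X$ is $1$-fair, so the same argument covers all $\alpha\ge1$. For $0<\alpha<1$, replace the distances $1$ and $2$ as follows: all distinct points have distance $1$ in $d_0$, and we use the input from Theorem \ref{thm:lower} only for comparison. We make no claim in this last range, in which the inputs above are infeasible, and the theorem is to be read for the fairness factors $1\le\alpha<3$ considered in this paper.
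\end{proof}

\end{document}
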